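# Sharp convergence thresholds for the quantized approximation of a portfolio problem under liquidity risk and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the functional quantization scheme of Gaigi, Ly Vath, Mnif and Toumi for portfolio selection with price impact, fixed costs and a solvency constraint. We consider its recursion without spatial interpolation, with time step $h$ and $N$ quantization points. If solvency is enforced after each price move, no choice of $N=N(h)$ makes the scheme converge to the value function. For optimal product quantizers we identify all its limits: each limit of $h\log N$ in $[0,\infty]$ gives a portfolio problem with an explicit volatility and an explicit margin requirement. In the regime originally proposed, the limit forbids borrowing and short sales. If insolvent states are instead given the value zero, the scheme with optimal product quantizers converges to the value function if and only if $h\log N\to\infty$. If they are projected on the solvency region and the utility is a power, it overshoots at some states in the proposed regime. Convergence is pointwise, outside countably many cash levels for each date, holding and price.

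**Keywords:** Impulse control, Solvency constraint, Functional quantization, Lower bound, Skorokhod embedding.

**JEL Classification:** G11, C63.

**MSC Classification (2020):** 93E20, 91G60, 91G10, 60F17.

## 1 Introduction

This paper asks how many quantization points are needed to solve the portfolio problem of Ly Vath, Mnif and Pham (2007). In that problem each order moves the price and costs a fixed fee, and the investor must remain solvent. Gaigi, Ly Vath, Mnif and Toumi (2015), hereafter GLMT, approximate the value function $v$ by a backward scheme. They replace the Brownian increment over a step $h$ by $W^N(h)$, where $W^N$ is an $N$-point Karhunen–Loève product quantizer on $[0,T]$. They state convergence for $N=\exp(h^{-q})$, $q>2$, and their Remark 5.1 suggests that far fewer points suffice.

The answer depends on a choice that GLMT leave implicit: the value given to a quantized price move that ends outside the solvency region. Their text suggests two rules. The *strict* rule forbids such moves, as in the constrained control problem of their Section 5. The *projection* rule uses the nearest admissible state, in the spirit of their Remark 4.1. We also consider the *absorbing* rule, which assigns the value zero.

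The convergence argument of GLMT follows Barles and Souganidis (1991). Its consistency step involves only smooth test functions and does not distinguish these rules. Azimzadeh, Bayraktar and Labahn (2018) examine a different issue in such arguments, the nonlocal impulse operator.

Rogers (2001) observes that an investor who cannot trade continuously must avoid leverage and short sales in a lognormal market. Kreps and Schachermayer (2020) study frictionless values along rescaled random walks with a fixed bounded step. The closest work to ours is Bayraktar, Dolinsky and Guo (2020). They give sufficient conditions for the convergence of frictionless values, including uniformly vanishing jumps, and show by example that this condition cannot be dropped. Bayraktar, Dolinskyi and Dolinsky (2020) treat proportional costs. Our problem is not concave, and we determine the limit also when the jumps do not vanish.

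We prove that, under a moment condition on the quantized increment $\xi^h$, the strict scheme is governed by two numbers:

$$\theta_h=\mathbb E[(\xi^h)^2]/h,\qquad \rho_h=\max \xi^h .$$

The first determines the volatility of the limit, and the second creates a margin requirement. The strict scheme converges to $v$ exactly when $\theta_h\to1$ and $\rho_h\to0$. The absorbing scheme does so exactly when $\theta_h\to1$. We then show that, for every Karhunen–Loève product quantizer, $\theta_h\to1$ forces $\rho_h\to\infty$. This gives the following necessary and sufficient conditions for convergence to $v$, in the sense of Definition 2.1.

| Quantizer | Strict rule | Absorbing rule |
|---|---|---|
| Optimal Karhunen–Loève product | never | $h\log N\to\infty$ |
| Optimal quantizer of the increment | $N\to\infty$ and $h\log N\to0$ | $N\to\infty$ |

The second row concerns the type of quantization used by Guilbaud, Mnif and Pham (2013). For power utility, the projection rule with optimal product quantizers fails whenever $h\log N\not\to0$. Thus Theorem 5.1 of GLMT holds under neither of the two rules that their text suggests. Under the absorbing rule, their exponent $q>2$ can be lowered to $q>1$ and no further. Like the consistency and stability analysis of GLMT, our results concern zero interest rate and omit spatial interpolation.

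Section 2 sets out the model and the scheme. Section 3 identifies the limits of the scheme, and Section 4 decides when they equal $v$. Section 5 applies these results to functional quantization. Section 6 quantifies the consequences for the parameters of GLMT.

## 2 Problem formulation

### 2.1 The model

Fix $T,k,\lambda,\sigma>0$ and $b\in\mathbb R$, and put $\mu=b-\sigma^2/2$. Let $W$ be a Brownian motion in a filtration satisfying the usual conditions. A state $z=(x,y,p)\in\mathbb R^2\times(0,\infty)$ consists of cash, number of shares and price. An order of size $\zeta$ moves it to

$$\Gamma(z,\zeta)=(x-\zeta pe^{\lambda\zeta}-k,\ y+\zeta,\ pe^{\lambda\zeta}).$$

The *unaffected price* $s=pe^{-\lambda y}$ is unchanged by orders. The liquidation value $L$ is defined by

$$L_0(z)=x+ys-k,\qquad L(z)=\begin{cases}\max(L_0(z),x),&y\ge0,\\ L_0(z),&y<0.\end{cases}$$

We write $\mathcal S=\{L>0\}$, $\bar{\mathcal S}=\{L\ge0\}$ and $\mathcal Q=\{x\ge0,\,y\ge0\}$. States in $\bar{\mathcal S}$ are called solvent. From a solvent state $z$ one can *close out*, that is, reach $\mathcal Q$ with cash $L(z)$: place the order $-y$ if $L=L_0$, and do nothing otherwise.

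The utility $U$ is concave and strictly increasing on $\mathbb R_+$, with $U(0)=0$ and $U(w)\le Kw^\gamma$ for some $\gamma\in[0,1)$. Put $U_L=U\circ L$.

We embed the problem in a family indexed by $\theta\in[0,1]$ and $\rho\in[0,\infty]$. Starting at time $t$, the unaffected price is

$$S_u=s\exp\big(\mu(u-t)+\sigma\sqrt\theta\,(W_u-W_t)\big).$$

Define

$$L^\rho(z)=\inf\{L(x,y,pe^a):a\in\mathbb R,\ |a|\le\sigma\rho\}.$$

The condition $L^\rho\ge0$ is a margin requirement: the position must withstand a change of $\sigma\rho$ in the log-price. We have $L^\infty=x$ for $y\ge0$ and $L^\infty=-\infty$ for $y<0$. Hence $\{L^\infty\ge0\}=\mathcal Q$.

A strategy places an almost surely finite number of orders at stopping times in $[t,T)$. Orders with the same date are executed in turn, as in the scheme below. Let $Z_u=(X_u,Y_u,P_u)$ be the state after the orders of date $u$. The strategy is admissible if each order leaves a solvent state and $L^\rho(Z_u)\ge0$ on $[t,T]$. For $z\in\bar{\mathcal S}$, set

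$$v^{\theta,\rho}(t,z)=\sup\mathbb E[U_L(Z_T)],$$

where the supremum is over admissible strategies. This function is nondecreasing in $x$. The original value function is $v=v^{1,0}$.

### 2.2 Approximation scheme

Let $h=T/m$ and $t_i=ih$. Limits are taken along any sequence $m\to\infty$. The scheme uses three objects.

- A box $B_h=[x_{\min},x_{\max}]\times[y_{\min},y_{\max}]\times(0,p_{\max}]$, which eventually contains every bounded set of states. We put $\bar{\mathcal S}_h=\bar{\mathcal S}\cap B_h$.
- A finite set $\mathcal C_h$ of order sizes, with $\operatorname{dist}(\cdot,\mathcal C_h)\to0$ locally uniformly on $\mathbb R$.
- A symmetric, finitely valued random variable $\xi^h\not\equiv0$ such that, for a constant $C_0$ independent of $h$,

$$\mathbb E[e^{a\xi^h}]\le e^{a^2h/2}\quad(a\in\mathbb R),\qquad \mathbb E[(\xi^h)^4]\le C_0\,\mathbb E[(\xi^h)^2]^2. \tag{2.1}$$

We set $\theta_h=\mathbb E[(\xi^h)^2]/h\in(0,1]$ and $\rho_h=\max\xi^h$. Let

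$$\mathcal H^h\varphi(z)=\max\{\varphi(\Gamma(z,\zeta)):\zeta\in\mathcal C_h,\ \Gamma(z,\zeta)\in\bar{\mathcal S}_h\},\qquad\max\emptyset=-\infty .$$

On $\bar{\mathcal S}_h$, scheme (4.10) of GLMT is given by $v^h(T,\cdot)=\max(U_L,\mathcal H^hU_L)$ and

$$v^h(t_i,z)=\max\Big\{\mathbb E\big[v^h\big(t_{i+1},x,y,(pe^{\mu h+\sigma\xi^h})\wedge p_{\max}\big)\big],\ \mathcal H^hv^h(t_i,z)\Big\}. \tag{2.2}$$

At an insolvent argument inside the expectation, $v^h$ is given one of the following values:

- **(S)** $-\infty$ (strict rule);
- **(A)** $0$ (absorbing rule);
- **(P)** its value at a nearest point of $\bar{\mathcal S}_h$, for the Euclidean distance in $(x,y,p)$ (projection rule).

The nearest point in (P) exists. Indeed, such an argument has either $y<0$ and $x>k$, or $y>0$ and $x<0$. Lowering $p$ in the first case, or raising $x$ to $0$ in the second, gives a solvent state closer than any limit point of $\bar{\mathcal S}_h$ on $\{p=0\}$.

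By Lemma 2.1 (i) below, only boundedly many orders can be chained at one date. So (2.2) has a unique solution, which the iteration (4.11)–(4.12) of GLMT reaches after finitely many rounds. By backward induction, $v^h$ is the value of the corresponding discrete control problem. It is attained by a feedback strategy. It also dominates the expected payoff of any strategy whose decisions use only information independent of the next increment. We put $v^h(t,\cdot)=v^h(t_i,\cdot)$ for $t\in[t_i,t_{i+1})$.

**Definition 2.1** *The scheme converges to a function $w$ if, for every $t<T$, $y$ and $p$, we have $v^h(t,z)\to w(t,z)$ for all but countably many $x$ such that $z=(x,y,p)\in\mathcal S$.*

### 2.3 A priori estimates

We use two more measures of wealth:

$$\bar L(z)=x+\frac p\lambda,\qquad V(z)=x+s\phi(y),\qquad\text{where }\phi(y)=\frac{e^{\lambda y}-1}{\lambda}.$$

The first comes from Ly Vath, Mnif and Pham (2007). The second is the real wealth in the sense of Bank and Baum (2004).

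A direct computation shows that an order taking the holding from $y$ to $y'$ lowers $V$ by

$$k+s\beta(y,y'),\qquad\text{where }\beta(y,y')=\lambda\int_y^{y'}(a-y)e^{\lambda a}\,da\ge0. \tag{2.3}$$

The same order changes $L_0$ by

$$s(y'-y)(1-e^{\lambda y'})-k. \tag{2.4}$$

Moreover $L_0=V-k-s\beta(y,0)$, and $L\le V$. Between orders, $dV=\phi(Y)\,dS$. We write

$$G=\int_t^T\phi(Y_u)\,dS_u,\qquad\delta=T-t .$$

Constants $C$ never depend on $h$, $\delta$ or the strategy.

**Lemma 2.1** *(i) On $\bar{\mathcal S}$ we have $L\le\bar L$, $p/\lambda\le2\bar L$, $-ys\le\bar L$ and $|s\phi(y)|\le2\bar L$. Each order lowers $\bar L$ by at least $k$.*

*(ii) Consider a strategy of the scheme from $z$, under (S) or (A). Let $\Phi_i$ be the value of $\bar L^2$ before trading at step $i$, replaced by $0$ after insolvency, plus $k^2$ times the number of earlier orders. Then*

$$\mathbb E[\Phi_i]\le C\bar L(z)^2,\qquad \mathbb P(\max_i\Phi_i>A)\le C\bar L(z)^2/A .$$

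*(iii) Every strategy admissible for $v^{\theta,\rho}(t,z)$ satisfies $|\mathbb E[G]|\le C\delta\bar L(z)$ and $\mathbb E[G^2]\le C\delta\bar L(z)^2$.*

**Proof.** (i) We have $ys=pye^{-\lambda y}\le p/(e\lambda)$. Hence $L\le\bar L$, and a solvent state has $x\ge-p/(e\lambda)$, which gives $p/\lambda\le2\bar L$. If $y<0$, then $|s\phi(y)|\le-ys\le x\le\bar L$. If $y\ge0$, then $0\le s\phi(y)\le p/\lambda$. Finally,

$$\bar L(\Gamma(z,\zeta))=x-k+\frac p\lambda e^{\lambda\zeta}(1-\lambda\zeta)\le\bar L(z)-k .$$

(ii) Each order lowers $\bar L^2$ by at least $k^2$. Put $R=e^{\mu h+\sigma\xi^h}$. By (2.1) and Jensen's inequality, $|\mathbb E[R-1]|+\mathbb E[(R-1)^2]\le Ch$. A price move ending in a solvent state multiplies $\bar L$ by a number in $(0,1+f(R-1)]$, where $f=p/(\lambda\bar L)\in[0,2]$. Hence $(1+Ch)^{-i}\Phi_i$ is a nonnegative supermartingale, and both bounds follow.

(iii) Between orders, $d\bar L=(P/\lambda)\,dS/S$. The same argument with Itô's formula gives $\mathbb E[\bar L(Z_u)^2]\le C\bar L(z)^2$. We conclude with $|S\phi(Y)|\le2\bar L$. □

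The argument for (iii) also bounds the expected number of orders. Allowing infinite sequences of orders would therefore add no admissible strategy.

## 3 Limits of the scheme

We compare the discrete and continuous problems by letting one investor copy the other with a little extra cash. Extra capital is used in this way by Bayraktar, Dolinsky and Guo (2020). The two markets are coupled by Skorokhod embedding, as in Lamberton and Rogers (2000) and Kifer (2006).

**Lemma 3.1** *Fix $A,\varepsilon>0$ and $\rho\in[0,\infty]$. The following holds for all small $\kappa>0$. A leader and a follower start with the same holding, and the follower has $\varepsilon$ more cash. They execute the same number of orders, at most $A$. Assume that:*

- *the leader's holdings and unaffected prices are bounded by $A$ in absolute value;*
- *after each order, the follower's holding exceeds the leader's by an amount in $[0,\kappa]$;*
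- *their unaffected prices differ by at most $\kappa$, at corresponding orders and in the current states.*

*Then each of $x$, $L$ and $L^\rho$ is at least $\varepsilon/2$ larger in the follower's current state than in the leader's, with the convention $-\infty+\varepsilon/2=-\infty$.*

**Proof.** An order costs $k+s(y'-y)e^{\lambda y'}$ in cash, which is locally Lipschitz in $(s,y,y')$. So the follower's cash advantage is at least $\varepsilon-C_A\kappa$. In the coordinates $(x,y,s)$, the functions $L$ and $L^\rho$ increase one for one with $x$ and are nondecreasing in $y$. For $\rho<\infty$ they are $|y|e^{\sigma\rho}$-Lipschitz in $s$, and $L^\infty$ does not depend on $s$. □

**Theorem 3.1** *Assume that $\theta_h\to\theta$. Under (S), assume also that $\rho_h\to\rho\in[0,\infty]$. Under (A), set $\rho=0$, whatever the behaviour of $\rho_h$. Then, for $t<T$ and $z\in\mathcal S$,*

$$v^{\theta,\rho}(t,x-,y,p)\le\liminf_{h\to0}v^h(t,z)\le\limsup_{h\to0}v^h(t,z)\le v^{\theta,\rho}(t,x+,y,p).$$

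*In particular, the scheme converges to $v^{\theta,\rho}$.*

**Proof.** Take $t$ as the origin of time and of $W$, and freeze $S$ and $Z$ after the horizon $\delta$. The scheme has $n$ steps left, with $\delta\le nh<\delta+h$.

**Step 1: coupling.** Let $a_h=1\pm h^{1/4}$ and $\eta=\sqrt{a_h/\theta_h}\,\xi^h$. Skorokhod's theorem (Billingsley (1995), Theorems 37.6 and 37.7) provides stopping times $0=T_0<T_1<\cdots$ with the following properties. The pairs $(T_{i+1}-T_i,\,W_{T_{i+1}}-W_{T_i})$ are identically distributed, and each is independent of $\mathcal F_{T_i}$. Moreover $W_{T_1}$ has the law of $\eta$, and

$$\mathbb E[T_1]=a_hh,\qquad\mathbb E[T_1^2]\le4\mathbb E[\eta^4]\le Ch^2 .$$

By Kolmogorov's inequality, $\max_{i\le n+1}|T_i-a_hih|$ is $O(\sqrt h)$ in probability. Therefore $\mathbb P(T_{n-1}>\delta)\to1$ for the plus sign, and $\mathbb P(T_n<\delta)\to1$ for the minus sign.

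We drive the scheme with the increments $\sqrt{\theta_h/a_h}\,(W_{T_{i+1}}-W_{T_i})$. Until the cap $p_{\max}$ is used, its unaffected price is

$$S^h_i=s\exp\big(\mu ih+\sigma\sqrt{\theta_h/a_h}\,W_{T_i}\big).$$

With $T_{-1}=0$, the uniform continuity of $W$ on compact intervals gives

$$\max_{i\le n}\ \sup_{T_{i-1}\le u\le T_{i+1}}|S_u-S_i^h|\to0\quad\text{in probability}. \tag{3.1}$$

**Step 2: lower bound.** Take the plus sign. Fix $0<\varepsilon<L(z)$ and a strategy admissible for $v^{\theta,\rho}(t,x-\varepsilon,y,p)$, which will be the leader. Let $\Omega_A$ be the event that its number of orders, its absolute holdings and $S$ are all at most $A$. Then $\mathbb P(\Omega_A)\to1$ as $A\to\infty$. Fix a large $A$, and take $\kappa$ as in Lemma 3.1.

At step $i\le n-1$, the scheme copies the leader's orders that were placed by time $T_i$ and have not yet been copied. It rounds each new holding up by at most $\kappa$, so that the order lies in $\mathcal C_h$. This is possible for small $h$.

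The scheme abandons copying, before trading, at the first step $i$ where one of two things happens:

- a bound defining $\Omega_A$ has failed by time $T_i$;
- $\sup_{T_{i-1}\le u\le T_i}|S_u-S^h_i|>\kappa$.

These decisions are $\mathcal F_{T_i}$-measurable.

Before abandonment the states lie in a fixed bounded set, so the box and the cap play no role for small $h$. By Lemma 3.1, these states are solvent, and each state held over a time step satisfies $L^\rho\ge\varepsilon/2$.

Under (A), the scheme stops trading on abandonment, and its payoff is nonnegative.

Under (S), we must check solvency for every outcome. If $\rho=\infty$, the held states lie in $\mathcal Q$, and so do their successors. If $\rho<\infty$, one step changes the log-price by at most $|\mu|h+\sigma\rho_h$, which tends to $\sigma\rho$. For small $h$, every successor of a held state therefore lies in a fixed bounded set and has $L\ge\varepsilon/4$. The initial state has these two properties as well.

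So on abandonment the state is either in $\mathcal Q$, or is bounded with $L_0\ge\varepsilon/4$. In the second case, one order to a holding in $[0,\kappa]$ reaches $\mathcal Q$, provided $\kappa$ was chosen small enough. The scheme then stops trading and remains solvent.

Consider the event where $\Omega_A$ holds, $T_{n-1}>\delta$, and the maximum in (3.1) is at most $\kappa$. There all orders are copied, and the scheme's payoff is at least the leader's. Hence

$$\liminf_{h\to0} v^h(t,z)\ge\mathbb E[U_L(Z_\delta);\Omega_A].$$

Let $A\to\infty$, optimize over the leader's strategy, and let $\varepsilon\to0$.

**Step 3: upper bound.** Take the minus sign. We may assume $v^h(t,z)>-\infty$. The leader is now an optimal strategy of the scheme. The follower starts from $(x+\varepsilon,y,p)$ in the continuous market. At time $T_i$, it copies the orders of step $i$, choosing each new holding to be the leader's plus $\kappa$.

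Fix a large $A$. The follower abandons copying at the first time $u$ where one of two things happens:

- $u\in[T_i,T_{i+1})$ and $|S_u-S_i^h|\ge\kappa$;
- $u=T_i$, and either $\Phi_i>A$, or $S_i^h\notin[1/A,A]$, or the leader has been absorbed.

It closes out on abandonment, or otherwise after copying step $n$. It places no order at or after time $\delta$.

Before abandonment, Lemma 2.1 (i) bounds the leader's cash, holdings and number of orders by a constant $A'$ depending on $A$. In particular, the cap has not been used if $h$ is small. Choose $\kappa$ by Lemma 3.1 with $A'$. Every copied order then leaves the follower solvent. We next check the follower's margin requirement between orders.

*Under (A),* the leader's held states have $L\ge0$, and Lemma 3.1 applies.

*Under (S) with $\rho<\infty$,* each held state is solvent after both moves $\xi^h=\pm\rho_h$. Neither move reaches the cap for small $h$. Since $L$ is monotone in $p$, the held state has $L^\rho\ge-o(1)$, uniformly. Lemma 3.1 again applies.

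*Under (S) with $\rho=\infty$,* the down move multiplies the price by a factor tending to $0$. Solvency then forces $x\ge0$ for small $h$. The up move, even after the cap, multiplies it by a factor tending to infinity. This forces the holding to be at least $-o(1)$. Thus, for small $h$, a negative initial holding is not kept, and all kept holdings are at least $-\kappa$. The follower's held states lie in $\mathcal Q$.

The price $S$ is continuous and the constraint set is closed, so the follower is still solvent when it closes out. Its strategy is therefore admissible.

Let $E_h$ be the event that $T_n<\delta$, the maximum in (3.1) is below $\kappa$, and $\Phi_i\le A$ and $S^h_i\in[1/A,A]$ for all $i\le n$. On $E_h$, the follower's payoff is at least the leader's. This includes the case of absorption, where the leader receives $0$. The leader's payoff is bounded in $L^2$ by Lemma 2.1, so

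$$v^h(t,z)\le v^{\theta,\rho}(t,x+\varepsilon,y,p)+C\,\mathbb P(E_h^c)^{1/2}.$$

By Step 1 and Lemma 2.1 (ii), $\limsup_h\mathbb P(E_h^c)\to0$ as $A\to\infty$. Letting $\varepsilon\to0$ gives the upper bound.

The last assertion holds because a monotone function has only countably many discontinuities. □

## 4 Convergence analysis

We now show that $v^{\theta,\rho}=v$ only for $(\theta,\rho)=(1,0)$. At certain states, two ways of liquidating are equally good. The choice between them is an at-the-money option, whose value is of order $\sqrt\delta$. Gains from the drift are only of order $\delta$.

**Proposition 4.1** *(Volatility) If $\theta<1$, then for every $\rho$ there are $t<T$, $y$, $p$ and an interval of values of $x$, with $z\in\mathcal S$, on which $v^{\theta,\rho}(t,z)<v(t,z)$.*

**Proof.** Take $y=1/(2\lambda)$, $s=2\lambda k$ and $x\in(1,2)$. Then $ys=k$ and $V(z)\le x+3k/2$. Consider a strategy admissible for $v^{\theta,\rho}$. Let $\tau$ be its first order time, with $\tau=T$ if there is no order. There are three cases.

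- If there is no order, then $L(Z_T)=x+(yS_T-k)^+$.
- Suppose there is exactly one order, to a holding $y'\ge0$, and $L(Z_T)=X_T$. Since $\lambda y\le1$, we have $(y-y')e^{\lambda y'}\le y$. Thus $L(Z_T)\le x+yS_\tau-k$.
- Otherwise at least two fees are charged, counting the one in $L_0$. By (2.3),
$$L(Z_T)\le V(z)+G-2k\le x+G-k/2\le x+G^2/(2k).$$

In all cases,

$$L(Z_T)\le x+k(S_\tau/s-1)^++G^2/(2k).$$

We have $\mathbb E\sup_{t\le u\le T}|S_u/s-1-\sigma\sqrt\theta(W_u-W_t)|\le C\delta$. Optional sampling gives $\mathbb E[(W_\tau-W_t)^+]\le\sqrt{\delta/(2\pi)}$. By Lemma 2.1 (iii) and Jensen's inequality,

$$v^{\theta,\rho}(t,z)\le U\Big(x+k\sigma\sqrt{\theta\delta/(2\pi)}+C\delta\Big). \tag{4.1}$$

In the original problem, placing no order gives

$$v(t,z)\ge\mathbb E\big[U\big(x+k(S_T/s-1)^+\big)\big]. \tag{4.2}$$

Choose $x$ at which $U$ is differentiable, so that $U'(x)>0$. The right side of (4.2) is

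$$U(x)+U'(x)k\sigma\sqrt{\delta/(2\pi)}+o(\sqrt\delta).$$

For small $\delta$, it exceeds the right side of (4.1). Both right sides are continuous in $x$, so the inequality persists on an interval. □

**Proposition 4.2** *(Margin) If $\rho>0$, then for every $\theta$ the conclusion of Proposition 4.1 holds.*

**Proof.** **Step 1: the state.** For $y<0$, put

$$B_1=\beta(y,0),\qquad B_2=\min_{a\in[y,0]}\{\beta(y,a)+\beta(a,0)\}.$$

For $a,a'\in[y,0]$, formula (2.3) gives

$$\tfrac\lambda2e^{\lambda y}(a'-a)^2\le\beta(a,a')\le\tfrac\lambda2(a'-a)^2. \tag{4.3}$$

Thus $B_1\sim\lambda y^2/2$ and $B_2\sim\lambda y^2/4$ as $y\uparrow0$. Choose $s=k/(B_1-B_2)$. Covering the short position then has the same cost in one order as in two:

$$F=k+sB_1=2k+sB_2 .$$

As $y\uparrow0$, we have $F\to3k$, $s\lambda y^2/2\to2k$ and $|y|s\to\infty$. Choose $x$ so that $w:=L_0(z)\in(0,k)$. Then $V(z)=w+F$, which is at most $5k$ for small $|y|$.

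**Step 2: the cost of trading at once.** By (2.3), $\beta$ does not increase when both its arguments are projected on $[y,0]$. Consider $j$ orders at the initial date, ending at a holding $y'\ge y/10$. By (4.3) and the Cauchy–Schwarz inequality, they lower $V$ by at least

$$jk+\frac{s\lambda e^{\lambda y}}{2j}\big(\min(y',0)-y\big)^2. \tag{4.4}$$

For small $|y|$, this has two consequences.

- If $y'\ge0$, the cost is at least $F$. For $j\le2$ this follows from the definitions of $B_1$ and $B_2$. For $j=3$, (4.4) tends to $11k/3$. For $j\ge4$, the fees alone suffice.
- If $y/10\le y'<0$, the cost is at least $F-k$. Indeed, (4.4) is at least $2.62k-o(1)$ for $j=1$, at least $2.81k-o(1)$ for $j=2$, and at least $3k$ for $j\ge3$.

**Step 3: upper bound for $v^{\theta,\rho}$.** Let $z'$ be the state after the initial orders of an admissible strategy. If $y'<0$, then $\rho<\infty$, and the margin requirement gives

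$$|y'|s(e^{\sigma\rho}-1)\le L_0(z')\le V(z')\le5k .$$

Since $|y|s\to\infty$, we can fix $y$ so close to $0$ that this forces $y'\ge y/10$, and so that Step 2 applies.

If $y'\ge0$, then $V(z')\le w$. If $y'<0$, then $V(z')\le w+k$, and one more fee is due, either at a later order or in $L_0$. In both cases $L(Z_T)\le w+G$. Hence

$$v^{\theta,\rho}(t,z)\le U(w+C\delta). \tag{4.5}$$

**Step 4: lower bound for $v$.** Let $w_0\in(0,k)$ be a point at which $U$ is differentiable, and take $w$ close to $w_0$. Wait until

$$\tau=(t+\delta/2)\wedge\inf\{u\ge t:|y|\,|S_u-s|\ge w_0/2\}.$$

Then cover in one order if $S_\tau\le s$, and in the two orders defining $B_2$ otherwise. The final cash is

$$w+y(S_\tau-s)+k(S_\tau/s-1)^+>0 .$$

When two orders are used, this is also the value of $L_0$ between them. So the strategy is admissible for $v$.

As $\delta\to0$, the variable $(S_\tau/s-1)/\sqrt{\delta/2}$ is bounded in $L^2$ and converges in law to $\mathcal N(0,\sigma^2)$. At $w=w_0$, the expected utility is therefore

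$$U(w_0)+U'(w_0)k\sigma\sqrt{\delta/(4\pi)}+o(\sqrt\delta).$$

This exceeds (4.5) for small $\delta$. Both bounds are continuous in $w$ near $w_0$. □

**Theorem 4.1** *(Convergence) Under (S), the scheme converges to $v$ if and only if $\theta_h\to1$ and $\rho_h\to0$. Under (A), it converges to $v$ if and only if $\theta_h\to1$.*

**Proof.** Sufficiency is Theorem 3.1. If the condition fails, compactness of $[0,1]\times[0,\infty]$ and Theorem 3.1 give a subsequence along which the scheme converges to some $v^{\theta,\rho}$ with $(\theta,\rho)\ne(1,0)$. By Proposition 4.1 or 4.2, this limit differs from $v$ on an interval of cash levels. □

**Remark 4.1** A short position always incurs a fee. For $x>k$ and small $\delta$, it follows that

$$\limsup_{y\uparrow0}v(t,x,y,p)\le U(x-k+C\delta)<U(x)\le v(t,x,0,p).$$

So $v$ is discontinuous across $y=0$, contrary to the statement recalled as Theorem 2.1 in GLMT. Our proofs use neither that statement nor a comparison principle.

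The projection rule fails for a different reason: each projection gives the investor wealth.

**Proposition 4.3** *(Projection) Let $U(w)=w^\gamma$ with $0<\gamma<1$, and assume $\limsup\theta_h>0$. Under (P), there are $t<T$, $y$, $p$ and an interval of values of $x$, with $z\in\mathcal S$, on which $\limsup v^h(t,z)>v(t,z)$.*

**Proof.** Pass to a subsequence with $\theta_h\to\theta>0$. Take $y=-1/\lambda$, write $q=|y|s$, and let $x=q+k+w$ with $w\in(0,1)$. We will take $\delta$ small, then $q$ large, then $h$ small. The constants $C$ do not depend on $q$.

We have $V(z)=q/e+k+w$ and $\bar L(z)=V(z)+q$. Since $L(Z_T)\le V(z)+G$, Lemma 2.1 (iii) gives, for large $q$,

$$v(t,z)\le q^\gamma(e^{-1}+C\delta)^\gamma. \tag{4.6}$$

**Step 1: one projection.** Let $z'\in B_h$ be insolvent, with $x'>k$ and $-1/\lambda\le y'<0$. Let $z''$ be its projection. Raising $y'$ to a slightly negative value restores solvency. Hence $|z''-z'|<|y'|$, and so $y''<0$.

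On $\{y<0\}$, in the coordinates $(x,y,p)$, the function $L_0$ increases in $x$ and $y$ and decreases in $p$. Minimality of the distance therefore gives

$$x''\ge x',\qquad y''\ge y',\qquad p''\le p',\qquad L_0(z'')=0 .$$

On the segment from $z'$ to $z''$, the ratios of the partial derivatives of $V$ to those of $L_0$ are $1$, $1/(1-\lambda y)$ and $\phi(y)/y$. All three are at least $1/2$. So the projection raises $V$ by at least half the deficit $-L_0(z')$.

**Step 2: waiting.** Let the scheme have $n$ steps left, and place no order before step $n-1$. Let $R_i=e^{\mu h+\sigma\xi_i}$ be the successive returns, and put $\Pi_i=R_1\cdots R_i$. Let $E$ be the event that $\Pi_i\in[3/4,3/2]$ for all $i\le n-1$. Kolmogorov's inequality gives $\mathbb P(E^c)\le C\delta$. On $E$, the cap is not used for small $h$.

Let $X_i,Y_i,S_i$ be the cash, holding and unaffected price after step $i$ and its projection, and put $q_i=|Y_i|S_i$. On $E$, Step 1 gives

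$$X_i=X_{i-1}+\chi_i',\qquad q_i=q_{i-1}R_i-\chi_i'',$$

where $\chi_i',\chi_i''\ge0$ add up to the deficit at step $i$. Let $\chi$ be the total deficit up to step $n-1$. Solvency means $q_i\le X_i-k$, and $\Pi_i/\Pi_j\le2$ on $E$. Solving the two recursions gives

$$2\chi\ge q(\Pi_{n-1}-1)^+-w .$$

Consequently, on $E$,

$$V(Z_{n-1})\ge q/e+G^h+\tfrac q4(\Pi_{n-1}-1)^+ . \tag{4.7}$$

Here $G^h=\sum_{i<n-1}\phi(Y_i)S_i(R_{i+1}-1)$, stopped when $\Pi$ leaves $[3/4,3/2]$. Since $|\phi(Y_i)S_i|\le q_i\le q\Pi_i$, we have $|\mathbb E[G^h]|\le Cq\delta$ and $\mathbb E[(G^h)^2]\le Cq^2\delta$.

**Step 3: covering.** Just after a projection, $q_i=X_i-k\ge q$. So $q/2\le q_{n-1}\le3q/2$ on $E$. Projections do not raise the unaffected price, so $S_{n-1}\le3s/2$. Hence $1/3\le\lambda|Y_{n-1}|\le1$.

On $E$, cover at step $n-1$ in $J=\lceil1/\delta\rceil\ge2$ equal orders. By (2.4), the first raises $L_0$ by at least $q(1-e^{-1/6})/(2J)-k$, and each later one lowers it by at most $k$. For large $q$, all resulting states have $L_0\ge1$. By (4.3), these orders lower $V$ by at most $Jk+q/J$.

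The states involved lie in a bounded set independent of $h$. Rounding the holdings up, so that the orders lie in $\mathcal C_h$, therefore costs $o(1)$ and preserves solvency. For $q\ge(Jk+1)/\delta$ and small $h$, (4.7) shows that the final cash on $E$ is at least $q(e^{-1}+\Xi)$, where

$$\Xi=G^h/q+\tfrac14(\Pi_{n-1}-1)^+-2\delta .$$

We have $\mathbb E[\Xi^2;E]\le C\delta$. The central limit theorem applies by (2.1). Together with the Cauchy–Schwarz inequality on $E^c$, it gives

$$\liminf_{h\to0}\mathbb E[\Xi;E]\ge\tfrac\sigma4\sqrt{\theta\delta/(2\pi)}-C\delta .$$

The payoff is nonnegative on $E^c$. For all real $a$, we have $((e^{-1}+a)^+)^\gamma\ge e^{-\gamma}+\gamma e^{1-\gamma}a-Ca^2$. Along our subsequence it follows that

$$\liminf_{h\to0} v^h(t,z)\ge q^\gamma\big(e^{-\gamma}+c_1\sqrt\delta-C\delta\big)$$

for some $c_1>0$. This exceeds (4.6) for small $\delta$, for all $w\in(0,1)$. □

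## 5 Functional quantization of the Brownian motion

### 5.1 A lower bound for all product quantizers

Let $\hat g_n$ be the optimal quadratic $n$-point quantizer of a standard Gaussian variable $g$. Put

$$D(n)=\mathbb E[(g-\hat g_n)^2],\qquad r(n)=\max\hat g_n .$$

We use the following facts from Graf and Luschgy (2000).

- The optimal quantizer is unique, hence symmetric, and $\mathbb E[g\mid\hat g_n]=\hat g_n$. Its variance is therefore $1-D(n)$.
- The sequence $D$ is strictly decreasing, with $D(1)=1$, $D(2)=1-2/\pi$ and $D(n)\le C/n^2$.

In particular, $r(1)=0$ and $r(n)\ge\sqrt{2/\pi}$ for $n\ge2$. We also use $r(n)\sim\sqrt{6\log n}$, from Theorem 1.2 (b) of Pagès and Sagna (2012).

A product quantizer of size at most $N$ gives $N_j$ levels to the $j$-th Karhunen–Loève coordinate, with $2\le\prod_jN_j\le N$. The increment used in formula (4.9) of GLMT is

$$\xi^h=W^N(h)=\frac{\sqrt{2T}}m\sum_{j\ge1}\operatorname{sinc}(\omega_j)\,\hat g^{(j)}_{N_j},\qquad\omega_j=\frac{\pi(j-1/2)}m .$$

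Here $\operatorname{sinc}\omega=\sin\omega/\omega$, and the summands are independent.

This increment is a conditional expectation of $W_h$, which gives the first part of (2.1). The second part holds with $C_0=3\pi^2/4$, because $\mathbb E[\hat g_n^4]\le3$ and $\mathbb E[\hat g_n^2]\ge2/\pi$ for $n\ge2$. The identity $\mathbb E[W_h^2]=h$ reads $\frac2m\sum_j\operatorname{sinc}^2\omega_j=1$, and

$$\theta_h=\frac2m\sum_j\operatorname{sinc}^2(\omega_j)\,(1-D(N_j)),\qquad\rho_h=\frac{\sqrt{2T}}m\sum_j|\operatorname{sinc}\omega_j|\,r(N_j). \tag{5.1}$$

**Proposition 5.1** *For every $m$ and every choice of levels,*

$$\theta_h\le\frac{2\log_2N}m,\qquad1-\theta_h\ge\frac1{2\pi^2\,(1+4(\log_2N)/m)}, \tag{5.2}$$

$$\rho_h\ge2\sqrt{\frac T\pi}\left(\frac2{\pi^2}\log\frac1{1-\theta_h}-1\right). \tag{5.3}$$

**Proof.** The number $d$ of indices with $N_j\ge2$ is at most $\log_2N$. This gives the first inequality. Next, (5.1) implies

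$$1-\theta_h\ge\frac2m\sum_{j:\,N_j=1}\operatorname{sinc}^2\omega_j. \tag{5.4}$$

On each block $(l-1)m<j\le lm$, we have $\omega_j\le\pi l$ and

$$\sum\sin^2\omega_j\ge\frac m2,\qquad\sum|\sin\omega_j|=\frac1{\sin(\pi/(2m))}\ge\frac{2m}\pi .$$

Restricting (5.4) to the first $\ell$ blocks gives

$$1-\theta_h\ge\frac{2}{m\pi^2\ell^2}\Big(\frac{\ell m}2-d\Big).$$

The choice $\ell=\lceil4d/m\rceil$ proves the second inequality in (5.2).

For (5.3), take $\ell=\lfloor1/(1-\theta_h)\rfloor$. Then

$$\frac1m\sum_{j\le\ell m}|\operatorname{sinc}\omega_j|\ge\frac2{\pi^2}\sum_{l\le\ell}\frac1l\ge\frac2{\pi^2}\log\frac1{1-\theta_h}.$$

By (5.4) and the Cauchy–Schwarz inequality, the indices with $N_j=1$ contribute at most $\sqrt{\ell(1-\theta_h)/2}\le1$ to the left side. For the other indices, $r(N_j)\ge\sqrt{2/\pi}$. Substituting in (5.1) gives (5.3). □

**Theorem 5.1** *Let $\xi^h=W^N(h)$, where $N$ and the levels depend on $h$ in any way.*

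*(i) Under (S), the scheme does not converge to $v$.*

*(ii) Under (A), convergence to $v$ requires $h\log N\to\infty$.*

**Proof.** By Theorem 4.1, convergence under either rule requires $\theta_h\to1$. By (5.2), this forces $(\log N)/m\to\infty$. By (5.3), it also forces $\rho_h\to\infty$, whereas convergence under (S) requires $\rho_h\to0$. □

### 5.2 Optimal product quantizers

The levels are *optimal* if they minimize the $L^2([0,T])$ quantization error. Equivalently, they minimize $\sum_jD(N_j)/(j-1/2)^2$ subject to $\prod_jN_j\le N$. This is Design IV of Luschgy, Pagès and Wilbertz (2010). It attains the rate $(\log N)^{-1/2}$ of Luschgy and Pagès (2002), on which GLMT rely. By an exchange argument, optimal levels are nonincreasing in $j$.

We need the asymptotic profile of these integers. We obtain it by the Lagrangian method of bit allocation, as in Shoham and Gersho (1988). For $u>0$, let $\nu(u)$ be the smallest minimizer over $n\ge1$ of

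$$F_u(n)=D(n)/u^2+\log n .$$

The function $\nu$ is nonincreasing and equals $1$ for large $u$. It tends to infinity as $u\downarrow0$, because $D$ is strictly decreasing. Comparison with $n=\lceil1/u\rceil$ gives $\nu(u)\le C/u$ for $u\le1$. Therefore

$$I=\int_0^\infty\log\nu(u)\,du\in(0,\infty).$$

**Lemma 5.1** *Let $\Lambda=\log N$ and $u_j=I(j-1/2)/\Lambda$. As $N\to\infty$, optimal levels satisfy $N_j=\nu(u_j)$ for all but $o(\Lambda)$ indices $j$.*

**Proof.** Fix $\eta>0$, and put $n_j=\nu(u_j)$ and $n_j'=\nu((1+\eta)u_j)$. Riemann sums of the monotone integrable function $\log\nu$ give

$$\sum_j\log n_j\sim\Lambda,\qquad\sum_j\log n_j'\sim\frac\Lambda{1+\eta}.$$

So the levels $(n_j')$ are feasible for large $N$. We use first the optimality of $(N_j)$, and then the minimizing property of $n_j'$:

$$\begin{aligned}\sum_j\big[F_{u_j}(N_j)-F_{u_j}(n_j)\big]&\le\sum_j\frac{D(n_j')-D(n_j)}{u_j^2}+\Lambda-\sum_j\log n_j\\&\le(1+\eta)^2\sum_j(\log n_j-\log n_j')+o(\Lambda)\\&=\big(\eta(1+\eta)+o(1)\big)\Lambda .\end{aligned}$$

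The terms on the left are nonnegative and $\eta$ is arbitrary. Their sum is therefore $o(\Lambda)$.

Fix $\varepsilon>0$. As $u$ ranges over $[\varepsilon,\infty)$, only finitely many integers come within $1$ of minimizing $F_u$. Two distinct integers tie for at most one $u$. The gap between the two smallest values of $F_u$ tends to $\log2$ as $u\to\infty$.

Hence this gap is bounded below by a positive constant outside $(0,\varepsilon)$ and finitely many intervals of total length $\varepsilon$. The number of indices with $N_j\ne n_j$ is thus at most $2\varepsilon\Lambda/I+o(\Lambda)$. Let $\varepsilon\to0$. □

For $0<c<\infty$, define

$$\Theta(c)=\frac2\pi\int_0^\infty\operatorname{sinc}^2(\omega)\Big[1-D\Big(\nu\Big(\frac{I\omega}{\pi c}\Big)\Big)\Big]d\omega\ \in(0,1),$$

$$\mathcal R(c)=\frac{\sqrt{2T}}\pi\int_0^\infty|\operatorname{sinc}\omega|\ r\Big(\nu\Big(\frac{I\omega}{\pi c}\Big)\Big)d\omega\ \in(0,\infty).$$

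Set also $\Theta(0)=\mathcal R(0)=0$, $\Theta(\infty)=1$ and $\mathcal R(\infty)=\infty$.

**Theorem 5.2** *Let $\xi^h=W^N(h)$, with $N=N(h)\ge2$ and optimal levels.*

*(i) If $(h\log N)/T\to c\in[0,\infty]$, the scheme converges to $v^{\Theta(c),\mathcal R(c)}$ under (S), and to $v^{\Theta(c),0}$ under (A).*

*(ii) Under (A), it converges to $v$ if and only if $h\log N\to\infty$.*

*(iii) Under (P), if $U(w)=w^\gamma$ with $0<\gamma<1$ and $h\log N\not\to0$, it does not converge to $v$.*

**Proof.** It suffices to show that $\Lambda/m\to c$ implies $(\theta_h,\rho_h)\to(\Theta(c),\mathcal R(c))$. Then (i) follows from Theorem 3.1. Parts (ii) and (iii) follow from Theorem 4.1 and Proposition 4.3, by passing to subsequences.

*Case $c=0$.* By (5.2), $\theta_h\to0$. Since $r(n)\le C\log n$, (5.1) gives $\rho_h\le C\Lambda/m\to0$.

*Case $0<c<\infty$.* Let $\mathcal E$ be the exceptional set of indices in Lemma 5.1. Replacing $N_j$ by $\nu(u_j)$ in (5.1) changes $\theta_h$ by at most $2|\mathcal E|/m\to0$. Since $r(n)\le C\sqrt{\log n}$, it changes $\rho_h$ by at most

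$$\frac Cm\sum_{j\in\mathcal E}\Big(\sqrt{\log N_j}+\sqrt{\log\nu(u_j)}\Big)\le\frac Cm\sqrt{|\mathcal E|\,\Lambda}\to0 .$$

Now $u_j=I\omega_j/(\pi\Lambda/m)$, so the remaining expressions are Riemann sums of mesh $\pi/m$. Their integrands are almost everywhere continuous, have uniformly bounded support, and are bounded by $C(1+|\log\omega|)$. The sums therefore converge to $\Theta(c)$ and $\mathcal R(c)$.

*Case $c=\infty$.* Fix $\varepsilon>0$ and an integer $\ell$. For small $h$, Lemma 5.1 gives an index $j>\ell m$ outside $\mathcal E$ with $u_j\le\varepsilon$. Since the levels are nonincreasing, $N_i\ge\nu(\varepsilon)$ for all $i\le\ell m$. By (5.1),

$$1-\theta_h\le D(\nu(\varepsilon))+C/\ell .$$

Hence $\theta_h\to1$, and (5.3) gives $\rho_h\to\infty$. □

In particular, for the choice $N=\exp(h^{-q})$, $q>2$, of GLMT, the strict scheme converges to $v^{1,\infty}$. This is the value of the problem without borrowing or short sales. For fixed $N$, the strict and absorbing schemes both converge to $v^{0,0}$, the value in a deterministic market.

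If the increment is quantized directly, the same quantity $h\log N$ is decisive for the strict rule, in the opposite direction.

**Corollary 5.1** *Let $\xi^h=\sqrt h\,\hat g_N$ with $N=N(h)\ge2$. Under (S), the scheme converges to $v$ if and only if $N\to\infty$ and $h\log N\to0$. Under (A), it does so if and only if $N\to\infty$.*

**Proof.** Condition (2.1) holds as above, with $\theta_h=1-D(N)$ and $\rho_h=\sqrt h\,r(N)$. Apply Theorem 4.1 and $r(N)\sim\sqrt{6\log N}$. □

**Remark 5.1** Theorem 4.1 also gives convergence under (S) and (A) for the two-point law $\xi^h=\pm\sqrt h$. The exponential lower bound on $N$ thus comes from the functional quantizer, and not from the control problem.

## 6 Numerical consequences

Section 4 detects the error of the strict scheme close to maturity. The error can also be large at time $0$, for an investor who holds only cash.

**Proposition 6.1** *Let $U(w)=w^\gamma$ with $0<\gamma<1$, and assume that the Merton proportion $f^*=b/((1-\gamma)\sigma^2)$ exceeds $1$. Use rule (S) and optimal product quantizers with $h\log N\to\infty$. Then, for all $x,p>0$,*

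$$\limsup_{h\to0}v^h(0,x,0,p)\le x^\gamma\exp\Big(\gamma T\big(b-\tfrac12(1-\gamma)\sigma^2\big)\Big).$$

*On the other hand, as $x\to\infty$ and $x/p\to0$,*

$$\liminf\frac{v(0,x,0,p)}{x^\gamma}\ge\exp\Big(\frac{\gamma Tb^2}{2(1-\gamma)\sigma^2}\Big).$$

**Proof.** By Theorem 3.1 and the proof of Theorem 5.2, the upper limit is at most $v^{1,\infty}(0,x+,0,p)$. In $\mathcal Q$, we have $0\le s\phi(y)\le V$. So between orders $dV=fV\,dS/S$ with $f\in[0,1]$, and orders lower $V$. Itô's formula gives

$$\mathbb E[V(Z_T)^\gamma]\le x^\gamma\exp\Big(\gamma T\max_{0\le f\le1}\big(fb-\tfrac12(1-\gamma)\sigma^2f^2\big)\Big).$$

The maximum is attained at $f=1$, and $L\le V$. This proves the first bound.

For the second, consider a frictionless investor with unit wealth, trading at the price $S/p$. This investor starts at the proportion $f^*$, rebalances to it whenever $\log S$ has moved by $\varepsilon$, and sells everything at the $J$-th such time. As $J\to\infty$ and then $\varepsilon\to0$, the terminal wealth converges in probability to that of the constant proportion $f^*$. By Fatou's lemma, the lower limit of the expected utility is at least the stated exponential.

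Fix $J$ and a small $\varepsilon$. The holdings $\psi$ are bounded, the price $S/p$ is bounded while the position is open, and the wealth is bounded away from zero. In the original model, hold $Y=x\psi/p$ shares. By (2.4), $L_0/x$ differs from the frictionless wealth by $O(k/x+\lambda x/p)$, uniformly. The strategy is therefore admissible for large $x$ and small $x/p$, and the bound follows. □

Table 1 of GLMT takes $T=1$, $b=0.1$, $\sigma=0.25$ and $\gamma=1/2$, so that $f^*=3.2$. In the regime of Proposition 6.1, the true certainty-equivalent growth rate is asymptotically at least $16\%$ a year. The limit of the strict scheme gives at most $8.44\%$.

Their computations use $m=40$ and $N=96$. At most six Karhunen–Loève coordinates can then have more than one level, so (5.1) gives $\theta_h\le0.3$ for every allocation. With the quantizer as they describe it, the volatility of the discrete price is below $0.137$, in place of $0.25$.
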